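# SHARP BACKWARD ERROR BOUNDS FOR THE WEIGHTED HALLEY ITERATION WITHOUT PIVOTING

Claude

*Autonomous unpublished manuscript*

**Abstract.** The QR-based dynamically weighted Halley (QDWH) iteration for the polar decomposition was designed to avoid pivoting, but the known proof of its backward stability uses pivoting. We prove that with unpivoted Householder QR the iteration is not backward stable. Let the weights be set for condition number $\kappa$, and let $u$ be the unit roundoff of round-to-nearest binary arithmetic. For fixed dimension $n\ge4$, the worst-case backward error has exact order $u\kappa^{2/3}$, provided that $\kappa^{2/3}$ and $1/(u\kappa^{2/3})$ are large compared with the number of steps. The lower bound comes from two explicit $4\times4$ matrices and extends to the Zolotarev iterations. In the standard model with worst-case rounding errors, we also show that no positive weights fixed in advance remove the difficulty: a stable iteration of this form needs $\Omega(\log\kappa)$ steps instead of $O(\log\log\kappa)$.

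**Key words.** polar decomposition, Halley's iteration, Householder QR decomposition, pivoting, backward error, lower bounds

**AMS subject classifications.** 15A23, 65F30, 65G50

## 1. Introduction

A nonsingular matrix $A\in\mathbb R^{n\times n}$ has a unique polar decomposition
$$A=UH,$$
with $U$ orthogonal and $H$ symmetric positive definite. We study the accuracy of iterations that compute $U$ from QR decompositions without pivoting.

The leading example is the QDWH iteration of Nakatsukasa, Bai, and Gygi [5]. Its optimized weights reduce a condition number $\kappa$ to a constant in $O(\log\log\kappa)$ steps, and six steps suffice in double precision. Pivoting was omitted to save communication. The experiments in [5] indicated backward stability, and two questions were left open: whether stability can be proved [5, section 6], and how a large weight $a_k$ affects the computed polar factor [5, Remark 1].

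The closest earlier result is due to Nakatsukasa and Higham [7]. They proved that QDWH is backward stable if Householder QR is used with column pivoting and with either row pivoting or row sorting. The iteration has since become a building block for eigenvalue and singular value solvers [8], and Nakatsukasa and Freund [6] extended it to higher order using Zolotarev's functions. The unpivoted version remains in use and performs well in tests; see [4] for a recent instance. Unpivoted Householder QR is known to be capable of losing information held in small rows [9, 2]. To our knowledge, no lower bound on the resulting error in the polar decomposition has been proved.

We answer both questions of [5], and determine how much of the acceleration is compatible with stability.

- The backward error is at most of order $u\sum_k a_k$, as long as this quantity is small (Theorem 3.1).
- In round-to-nearest arithmetic, one of two explicit matrices has backward error at least $ua_0/100$, if $a_0$ is large and $ua_0$ is small (Theorem 4.3). In this range the worst-case error of QDWH has order $u\kappa^{2/3}$ (Corollary 4.4). For the Zolotarev iteration of order $2r+1$, the corresponding lower bound has order $u\kappa^{2r/(2r+1)}$ (Theorem 5.3).
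- In the standard model, every $K$-step iteration of the same form whose mapping functions are bounded by one has worst-case error at least of order $u\kappa^{1/K}$, once $\kappa^{1/K}$ exceeds a constant and $\kappa\le1/u$. The weights are assumed positive and fixed in advance. Even without boundedness, an $O(u)$ error requires $\Omega(\log\kappa)$ steps, which is the order of the step count of the unweighted Halley iteration (Theorem 5.1 and Corollary 5.2).

These are worst-case results about iterations of a specified form. They do not exclude other pivot-free methods, such as methods that randomize the input.

Section 2 recalls the iteration and fixes the arithmetic. Sections 3 and 4 prove the upper and lower bounds. Section 5 treats other weights and higher orders, and section 6 concludes. Appendix A contains an asymptotic calculation for Zolotarev's functions.

All matrices are real. We write $\mathcal U(X)$ for the orthogonal polar factor, $|X|=(X^TX)^{1/2}$, and $\operatorname{skew}(X)=(X-X^T)/2$. For an odd function $g$ and an SVD $X=U_*\Sigma V_*^T$, we put $g(X)=U_*g(\Sigma)V_*^T$. Finally, $\phi(x)=x/(1+x^2)$, and hats mark computed quantities.

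## 2. The QDWH iteration

### 2.1. Weights

We take $A$ to be scaled so that $\|A\|_2\le1$, and start from $X_0=A$. A step applies
$$g(x)=x\,\frac{a+bx^2}{1+cx^2}=sx+t\,\phi(\eta x),\qquad s=\frac bc,\quad \eta=\sqrt c,\quad t=\frac{a-s}{\eta}.$$
It is evaluated as
$$M=\begin{bmatrix}\eta X\\ I\end{bmatrix}=\begin{bmatrix}Q_1\\Q_2\end{bmatrix}R,\qquad X_+=sX+t\,Q_1Q_2^T, \tag{2.1}$$
using the identity $Q_1Q_2^T=\phi(\eta X)$ [5, Theorem 4.1].

Call the weights *standard* if $a=2m+1$, $b=m^2$, and $c=m^2+2m$ for some $m\ge1$. Then $0<s<1$, $1\le t\le2$, $a/2\le\eta\le a$, and
$$1-g(x)=\frac{(1-x)(1-mx)^2}{1+cx^2}. \tag{2.2}$$
Since $g(x)/x$ decreases and $xg(x)$ increases for $x>0$,
$$|\log g(x)-\log g(y)|\le|\log x-\log y|,\qquad g(1)=1. \tag{2.3}$$

Given a lower bound $\ell_0=1/\kappa$ for $\sigma_{\min}(A)$, QDWH uses the standard weights with $a_k=h(\ell_k)$ and $\ell_{k+1}=g_k(\ell_k)$, where
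$$h(\ell)=\sqrt{1+d}+\frac12\sqrt{8-4d+\frac{8(2-\ell^2)}{\ell^2\sqrt{1+d}}},\qquad d=\sqrt[3]{\frac{4(1-\ell^2)}{\ell^4}}.$$
From $1\le\ell^{4/3}(1+d)\le2.6$ we obtain
$$\ell^{-2/3}\le h(\ell)\le5\,\ell^{-2/3}. \tag{2.4}$$

By [5, Appendix A], $3\le h(\ell)\le1+2/\ell$, and standard weights with $3\le a\le h(\ell)$ map $[\ell,1]$ onto $[g(\ell),1]$. Whenever $3\le a_k\le h(\ell_k)$ we therefore have $m_k\ell_k\le1$ and $c_k\ell_k^2\le3$. With (2.2), this gives
$$\ell_{k+1}\ge\frac{a_k\ell_k}4,\qquad \frac1{\ell_{k+1}}-1\le\frac13\Big(\frac1{\ell_k}-1\Big). \tag{2.5}$$

### 2.2. Rounding errors

The decomposition in (2.1) is computed by Householder reflections with the usual choice of sign and no pivoting. A reflector $I-\beta ww^T$ is applied to a column $y$ by forming $w^Ty$, in any fixed order, and subtracting the computed product $\beta w_i(w^Ty)$ from $y_i$. The stored values of $s,t,\eta$ have relative errors $O(u)$.

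We distinguish two settings.

- In the *standard model*, each operation may commit any relative error of magnitude at most $u$.
- In *floating point arithmetic*, each operation is rounded to the nearest binary floating point number, without overflow or underflow.

The second is a special case of the first. It has the absorption property
$$\mathrm{fl}(x+y)=x\quad\text{if $x$ is a floating point number and }|y|<u|x|/2. \tag{2.6}$$

**Lemma 2.1.** *There is a nondecreasing, polynomially bounded $\mu=\mu(n)\ge100n$ with the following property. In the standard model, if $\mu u\le1$, the weights are standard, and $\|X\|_2\le2$, then*
$$\|\widehat X_+-sX-t\widehat Q_1\widehat Q_2^T\|_F\le\mu u,\qquad \|\widehat X_+-g(X)\|_F\le\mu u\,\kappa_2(M). \tag{2.7}$$
*Also, $\|g(X)-g(X')\|_2\le a\|X-X'\|_2$ for all $X,X'$.*

*Proof.* By [3, Theorem 19.4 and (19.13)], there are a polynomial $p$ and a matrix $\widetilde Q$ with orthonormal columns such that
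$$M+\Delta=\widetilde Q\widehat R,\qquad \|\Delta\|_F\le p(n)u\|M\|_2,\qquad \|\widehat Q-\widetilde Q\|_F\le p(n)u.$$
Here $\Delta$ includes the error in forming $M$. The first bound in (2.7) is the usual bound for products and sums of bounded matrices.

Let $P=MM^+$ and $\widetilde P=\widetilde Q\widetilde Q^T$. These are orthogonal projectors of equal rank, so
$$\|\widetilde P-P\|_2=\|(I-\widetilde P)P\|_2=\|(I-\widetilde P)\Delta M^+\|_2\le\|\Delta\|_2/\sigma_{\min}(M).$$
Their upper right blocks are $\phi(\eta X)$ and $\widetilde Q_1\widetilde Q_2^T$, which gives the second bound. Since $\sigma_{\min}(M)\ge1$, the same argument gives $\|\phi(\eta X)-\phi(\eta X')\|_2\le\eta\|X-X'\|_2$. The last claim follows from $s+t\eta=a$. ∎

Let $\widehat U$ be the last computed iterate and $W=\mathcal U(\widehat U)$. We measure the backward error by
$$\operatorname{err}(A)=\min_{H=H^T}\frac{\|A-WH\|_F}{\|A\|_F}=\frac{\|\operatorname{skew}(W^TA)\|_F}{\|A\|_F}.$$
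Further exact iterations do not change this quantity. If $\omega=\|\widehat U-W\|_2\le1$, it differs by at most $3\omega$ from the residual $\|A-\widehat U\widehat H\|_F/\|A\|_F$ used in [5], where $\widehat H$ is the symmetric part of $\widehat U^TA$. Thus a large value of $\operatorname{err}(A)$ forces either a large residual or a loss of orthogonality.

## 3. An upper bound

We use the principle, taken from [7], that an error in a late iterate can be carried back to $A$ if no step shrinks a singular value relative to the largest one.

**Theorem 3.1.** *Perform $K$ steps with standard weights in the standard model, with $\|A\|_2\le1$. Put $S=\sum_{k<K}a_k$, and assume $4\mu uKS\le1$. Then*
$$\|A\|_F\operatorname{err}(A)\le\big\|A-W|A|\big\|_F\le14\,\mu uS.$$

*Proof.* If $\|\widehat X_k\|_2\le2$, then $\kappa_2(M)\le(1+4c_k)^{1/2}\le2a_k$, so step $k$ commits an error of at most $2\mu ua_k$. By (2.2) and (2.3), $\|g_k(X)\|_2\le\max(1,\|X\|_2)$. Induction gives $\|\widehat X_k\|_2\le1+\epsilon$, where $\epsilon=2\mu uS\le1/(2K)$.

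Define $\mathcal E(X)=\|X-W|X|\|_F$. The Araki–Yamagami inequality [1] states that $\||X|-|Y|\|_F\le\sqrt2\|X-Y\|_F$. Hence $\mathcal E$ has Lipschitz constant $1+\sqrt2$.

In terms of an SVD, $\mathcal E(X)=\|(U_*-WV_*)\Sigma\|_F$, which is monotone in each singular value. By (2.3), $x\le(1+\epsilon)^2g_k(x)$ on $[0,1+\epsilon]$. Therefore
$$\mathcal E(\widehat X_k)\le(1+\epsilon)^2\mathcal E(g_k(\widehat X_k))\le(1+\epsilon)^2\Big(\mathcal E(\widehat X_{k+1})+2(1+\sqrt2)\mu ua_k\Big).$$
Now use $\mathcal E(\widehat X_K)=0$, $(1+\epsilon)^{2K}\le e$, and $2e(1+\sqrt2)<14$. ∎

For QDWH, (2.5) gives $1/\ell_k\le1+3^{-k}\kappa$. Hence, by (2.4),
$$S\le5K+10\,\kappa^{2/3}. \tag{3.1}$$

## 4. A matching lower bound

### 4.1. The test matrices

Let $B(\tau,\delta)=\operatorname{diag}(1,1,\tau,\tau)+\delta e_1e_4^T$, and define
$$V=\frac1{\sqrt2}\begin{bmatrix}1&1&0&0\\0&0&1&1\\-1&1&0&0\\0&0&-1&1\end{bmatrix},\qquad Z(\tau,\delta)=B(\tau,\delta)V=\frac1{\sqrt2}\begin{bmatrix}1&1&-\delta&\delta\\0&0&1&1\\-\tau&\tau&0&0\\0&0&-\tau&\tau\end{bmatrix}.$$
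The matrix $V$ is orthogonal.

For small $\tau$, the entry $\delta$ turns the polar factor through an angle of about $\delta$. When $\tau=1/\eta$, each of the two terms in $sX+tQ_1Q_2^T$ supplies half of this rotation. We will show that the computed $Q$ does not depend on $\delta$ for $|\delta|\le u\eta/8$, so that half of the rotation is lost.

We first follow two reflections in exact arithmetic.

**Lemma 4.1.** *Let $\eta\ge3$, $0<\tau\le1/3$, and $X=Z(\tau,\delta)$ in (2.1). Put*
$$\nu=\frac\eta{\sqrt2},\qquad \rho=\sqrt{1+\nu^2(1+\tau^2)},\qquad \lambda=\frac\nu\rho\Big(1-\frac{\nu\tau^2}{\nu+\rho}\Big),$$
*and define vectors in $\mathbb R^8$ by*
$$x=\nu\tau(1+\lambda)e_3-\lambda e_5+e_6,\qquad f=\frac\nu\rho(\nu\tau e_3-e_5),\qquad f_\perp=f-\frac{x^Tf}{x^Tx}x,$$
$$y_3=-\nu\tau e_4+e_7,\qquad y_4=\nu\tau e_4+e_8.$$
*After one reflection, columns 2, 3, 4 of $M$ below row 1 are*
$$x,\qquad \nu e_2-\delta f+y_3,\qquad \nu e_2+\delta f+y_4. \tag{4.1}$$
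*After two reflections, columns 3, 4 below row 2 are*
$$\varsigma\nu\frac{x}{\|x\|_2}-\delta f_\perp+y_3,\qquad \varsigma\nu\frac{x}{\|x\|_2}+\delta f_\perp+y_4, \tag{4.2}$$
*where $\varsigma=\pm1$ depends on the sign convention for a zero pivot. If $\eta\tau\ge1$, the six entries of (4.2) in rows 3, 5, 6 differ from their values at $\delta=0$ by relative amounts at most $8|\delta|\tau$.*

*Proof.* The first Householder vector is $w=(\nu+\rho)e_1-\nu\tau e_3+e_5$, with $w^Tw=2\rho(\nu+\rho)$. The reflection subtracts $\lambda w$ from column 2 and sends $e_1$ to $-Me_1/\rho$. This gives (4.1). Because $x_2=0$, the second reflection exchanges $e_2$ with $\varsigma x/\|x\|_2$ and fixes their orthogonal complement. This gives (4.2).

Since $\rho^2\le4\nu^2/3$, we have $0.8\le\lambda\le1$. Thus $|f_i|\le1.25|x_i|$ and $|(f_\perp)_i|\le2.5|x_i|$ for every $i$. The relative changes are therefore at most $2.5|\delta|\,\|x\|_2/\nu$. If $\eta\tau\ge1$, then $\|x\|_2^2\le4\nu^2\tau^2+2\le8\nu^2\tau^2$, and the claim follows. ∎

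We also need a quantitative form of the first-order expansion of the polar factor at the identity.

**Lemma 4.2.** *If $\|Y-I\|_2$ and $\|Y'-I\|_2$ are at most $\epsilon\le0.02$, then*
$$\|\mathcal U(Y')-\mathcal U(Y)-\operatorname{skew}(Y'-Y)\|_F\le6\epsilon\|Y'-Y\|_F.$$

*Proof.* Put $W=\mathcal U(Y)$, $W'=\mathcal U(Y')$, $D=W'-W$, and $E=Y'-Y$. Both $W$ and $W'$ are within $2\epsilon$ of $I$.

The identity $W'^TD+D^TW=0$ gives $\|D+D^T\|_F\le4\epsilon\|D\|_F$. The matrix $D^TY+W'^TE=W'^TY'-W^TY$ is symmetric, so $\|\operatorname{skew}(D-E)\|_F\le\epsilon\|D\|_F+2\epsilon\|E\|_F$. Together,
$$\|D-\operatorname{skew}(E)\|_F\le3\epsilon\|D\|_F+2\epsilon\|E\|_F.$$
This implies $\|D\|_F\le1.11\|E\|_F$, and substitution finishes the proof. ∎

### 4.2. Instability in floating point arithmetic

**Theorem 4.3.** *Let $\mu=\mu(4)$. Take any standard weights for which $\eta=\sqrt{c_0}$ satisfies*
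$$10^3K\mu\le\eta\le\frac1{100\,\mu u}. \tag{4.3}$$
*With $\zeta=0.9999$, $\tau=1/\eta$, and $\delta=u\eta/8$, define by entrywise rounding*
$$A_\pm=\mathrm{fl}\big(\zeta Z(\tau,\pm\delta)\big).$$
*Apply at least one and at most $K$ steps (2.1) to each matrix in floating point arithmetic. Then*
$$\max\{\operatorname{err}(A_+),\operatorname{err}(A_-)\}\ge\frac{ua_0}{100}.$$

The factor $\zeta$ serves only to ensure $\|A_\pm\|_2\le1$.

*Proof.* From (4.3),
$$\eta\ge10^5,\qquad u\eta\le10^{-4},\qquad K\mu u\le0.008\,\delta.$$
We also use the matrix $A_0=\mathrm{fl}(\zeta Z(\tau,0))$.

*Step 1. The first iteration computes the same $\widehat Q$ for $A_+$, $A_-$, and $A_0$.* The first two columns of the three matrices agree, so the first two reflectors agree. Apply Lemma 4.1 with $\zeta\eta$ in place of $\eta$. Then $\nu>0.7\eta$, and $(x_3,x_5,x_6)$ is within $10^{-3}$ of $(\sqrt2,-1,1)$.

The zero entries of (4.1) are computed exactly. The other entries are formed in a few operations without cancellation, so their relative errors are $O(u)$, where $u\le10^{-9}$. The only entries of (4.1) that differ between the three runs lie in rows 3 and 5 of columns 3 and 4. Their computed values are at most $1.01\delta<0.13u\eta$ in magnitude.

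The second Householder vector $w$ is supported on rows 2, 3, 5, 6, and $|w_i|\le|w_2|$. Its inner product with column 3 or 4 has one term exceeding $0.69\eta|w_2|$ in magnitude. The other terms total at most $0.27u\eta|w_2|$, so by (2.6) they are absorbed in any order of summation. The computed inner products thus agree in the three runs.

The products subtracted from rows 3, 5, 6 therefore agree as well. Their magnitudes are $\nu|x_i|/\|x\|_2$ up to relative errors $O(u)$, and so exceed $0.34\eta$. By (2.6), they absorb the entries of size below $0.13u\eta$.

The three trailing matrices are now identical. Hence so are the remaining reflectors and $\widehat Q$.

*Step 2. The first iterates.* Let $Y_+,Y_-,Y_0$ be the three computed first iterates multiplied on the right by $V^T$. Step 1 and the first bound in (2.7) give
$$Y_+-Y_-=\delta'e_1e_4^T+F,\qquad 0\le\delta'\le2\delta,\quad \|F\|_F\le2\mu u\le0.016\,\delta, \tag{4.4}$$
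and likewise $\|Y_\pm-Y_0\|_F\le2\delta$.

Since $0\le\eta-m_0\le1$, (2.2) gives $0\le1-g_0(\tau)\le\eta^{-2}$. By (2.3), the diagonal matrix $g_0(\zeta Z(\tau,0))V^T$ is then within $2\cdot10^{-4}$ of $I$. Rounding the argument to $A_0$ changes it by at most $2ua_0\le4\cdot10^{-4}$, by Lemma 2.1. For $X=A_0$ we have $\kappa_2(M)\le0.71\eta$, so the step error in (2.7) is at most $0.0071$. Consequently
$$\|Y_\pm-I\|_2\le0.01. \tag{4.5}$$

*Step 3. The later iterates.* By (2.3), an exact step does not increase $\max_i|\log\sigma_i|$. While this maximum is at most $0.011$, we have $\kappa_2(M)\le\kappa_2(X)\le1.03$, and the step error is at most $1.03\mu u$. By (4.5) and induction, the maximum stays below $0.011$ throughout.

Apply Lemma 4.2 to $g_k(\widehat X_k)$ and $\widehat X_{k+1}$, both multiplied on the left by $\mathcal U(\widehat X_k)^T$. It shows that each later step moves the polar factor by at most $2\mu u$.

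Write the polar factors of the final iterates as $W_\pm V$. Then $\|W_\pm-\mathcal U(Y_\pm)\|_F\le2K\mu u\le0.016\delta$. By (4.4), (4.5), and Lemma 4.2, every entry of $W_+-W_-$ has magnitude at most
$$(1+0.016+0.122+0.032)\,\delta=1.17\,\delta.$$
Also, $(W_\pm)_{11}\ge0.97$.

*Step 4. The backward error.* The $(1,4)$ entry of $2\operatorname{skew}(W_\pm^TB(\tau,\pm\delta))$ is
$$\psi_\pm=\pm\delta(W_\pm)_{11}+\tau(W_\pm)_{41}-(W_\pm)_{14}.$$
Hence
$$\psi_+-\psi_-\ge1.94\,\delta-1.17(1+\tau)\delta\ge0.76\,\delta,$$
so $|\psi_\pm|\ge0.38\delta$ for at least one sign. For that sign, using $\|A_\pm\|_F\le\sqrt2$ and allowing $2u$ for the rounding of the input,
$$\operatorname{err}(A_\pm)\ge\frac{0.38\,\zeta\delta/\sqrt2-2u}{\sqrt2}\ge0.18\,\delta\ge\frac{ua_0}{90}.$$
The last inequality uses $\eta\ge a_0/2$. ∎

**Corollary 4.4.** *Let $n\ge4$ and $\mu=\mu(n)$. Run $K\ge1$ steps of unpivoted QDWH with $\ell_0=1/\kappa$ in floating point arithmetic, where*
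$$2000K\mu\le\kappa^{2/3}\le\frac1{500K\mu u}.$$
*Over all floating point $n\times n$ matrices with singular values in $[1/\kappa,1]$ and $\|A\|_F\ge1$,*
$$\frac{u\kappa^{2/3}}{100}\le\sup_A\operatorname{err}(A)\le150\,\mu\,u\kappa^{2/3}.$$

*Proof.* The upper bound follows from Theorem 3.1 and (3.1).

By (2.4), $\kappa^{2/3}/2\le\eta\le5\kappa^{2/3}$, so (4.3) holds. The singular values of $A_\pm$ lie in $[0.99/\eta,1]$, and $1/\kappa\le(5/\eta)^{3/2}<0.99/\eta$. Since $a_0\ge\kappa^{2/3}$, Theorem 4.3 gives the lower bound for $n=4$.

For $n>4$, take $A_\pm\oplus\ell I_{n-4}$, where $\ell$ is $1/\kappa$ rounded upward. The columns of $M$ belonging to the two blocks have disjoint supports, and so do their Householder vectors. The iterates remain exactly block diagonal, and the proof of Theorem 4.3 applies to the leading block. The gap between the constants 90 and 100 covers the change in $\|A\|_F$. ∎

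For $n\ge5$, the bounds $1$ and $\ell_0$ in this example match the extreme singular values to a relative accuracy of about $10^{-4}$. Poor estimates are thus not the cause of the instability.

*Example 1.* In IEEE double precision with $\ell_0=10^{-14}$, we have $\eta\approx2.7\times10^9$ and $a_0\approx5.4\times10^9$. For $K\le10$, condition (4.3) holds if $\mu(4)\le3\times10^4$. We have not evaluated $\mu(4)$, but this is a generous allowance for an $8\times4$ decomposition. The lower bound is then about $6\times10^{-9}$. This figure comes from the theorem, not from an experiment.

*Remark 1.* Sorting the rows of $M$ by decreasing $\infty$-norm, with ties kept in order, leaves rows 1 and 2 in place and does not affect Step 1. So column pivoting cannot be dropped from the row sorting version of the stability theorem in [7]. Switching to Cholesky-based steps later, as in [8], does not help either, because Step 3 only needs an $O(u)$ error on nearly orthogonal matrices.

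*Remark 2.* Fused multiply-add instructions change only the constants. Let the parameter in $Z(\tau,\cdot)$ range over $[-\delta,\delta]$. The six computed entries of (4.2) that depend on it are floating point numbers exceeding $\eta/4$ in magnitude, and they lie within $O(u\eta)$ of fixed values. Hence $\widehat Q$ takes at most $N$ values, for an absolute constant $N$. Among $N+1$ equally spaced parameters, two give the same $\widehat Q$ and differ by at least $2\delta/N$. Steps 2–4 apply to this pair once the lower limit in (4.3) is raised by a constant factor.

## 5. Other weights and higher orders

### 5.1. The number of steps needed for stability

We next ask whether different weights could be both fast and stable. Consider any functions
$$g_k(x)=s_kx+\sum_{i=1}^r t_{ki}\,\phi(\eta_{ki}x),\qquad s_k,t_{ki}\ge0,\quad\eta_{ki}>0,\quad g_k(1)=1. \tag{5.1}$$
Each term is evaluated by its own unpivoted decomposition as in (2.1). The weights may depend on $\kappa$ and $u$, but not otherwise on $A$.

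The condition $g_k(1)=1$ only fixes the scale of the iterates, and (2.3) still holds. Up to this scaling, the class contains the QR-based forms of the Halley, Gander, and scaled Newton variant iterations discussed in [5], as well as the iterations of [6].

Call the weights *bounded* if every $g_k\le1$ on $[0,1]$. Put $\ell_0=1/\kappa$ and $\ell_{k+1}=g_k(\ell_k)$. An iteration that nearly orthogonalizes all matrices with singular values in $[1/\kappa,1]$ in $K$ steps must have $\ell_K\ge1/2$.

We will use the following identity, which is checked by inverting a $2\times2$ matrix:
$$\phi\left(\eta\begin{bmatrix}1&\delta\\0&\tau\end{bmatrix}\right)=\frac\eta\chi\begin{bmatrix}1+\eta^2\tau^2&\delta\\-\eta^2\tau\delta&\tau(1+\eta^2)\end{bmatrix},\qquad \chi=(1+\eta^2)(1+\eta^2\tau^2)+\eta^2\delta^2. \tag{5.2}$$

**Theorem 5.1.** *Let $2<\kappa\le1/u$. Suppose that an iteration (5.1) has $\ell_K\ge1/2$, and that*
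$$L:=\frac{(\kappa/2)^{1/K}-1}{r}\ge10.$$
*Then there are a $4\times4$ matrix $A$ with $\|A\|_2=1$ and $\kappa_2(A)\le\kappa$, and a run in the standard model with at most six nonzero rounding errors, such that*

(a) *$\operatorname{err}(A)\ge uL/70$ if the weights are bounded;*

(b) *$\operatorname{err}(A)\ge u\sqrt{L-1}/50$ if $r=1$, whether or not they are bounded.*

*Proof.* We first select a step. Put $\Lambda=(\kappa/2)^{1/K}$, and let $J$ be the first index with $\ell_J\ge1/2$. The ratios $\min(\ell_{k+1},1/2)/\ell_k$ for $k<J$ have product $\kappa/2$. So some $j<J$ satisfies
$$g_j(\ell_j)\ge\Lambda\ell_j,\qquad \ell_j\le\frac1{2\Lambda}.$$
Also $\ell_j\ge\ell_0\ge u$, because $g_k(x)\ge x$ on $[0,1]$.

Since $s_j\le1$, some term $t\phi(\eta x)$ of $g_j$ has $t\eta/(1+\eta^2\ell_j^2)\ge L$. From $t\phi(\eta)\le1$ we get $t\eta\le1+\eta^2$, and hence $\eta\ge\sqrt{L-1}\ge3$. Define
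$$\tau=\max(\ell_j,1/\eta)\le\frac13,\qquad T=t\phi(\eta\tau)\ge\frac{L\tau}2,\qquad \delta=\frac u{8\tau}\le\frac18.$$
By continuity, $g_{j-1}\circ\dots\circ g_0$ maps some $\tau_0\in[1/\kappa,1]$ to $\tau$. Take $A=Z(\tau_0,0)$.

Next we specify the run. All operations before step $j$ are exact, so $X_j=Z(\tau,0)$. In the decomposition belonging to the selected term, consider the six subtractions that produce rows 3, 5, 6 of (4.2). Choose their errors so that the results are those for $Z(\tau,\delta)$. By Lemma 4.1, these relative errors are at most $8\delta\tau=u$. All other operations are exact. The selected term is then computed as $t\phi(\eta Z(\tau,\delta))$, and later steps preserve the polar factor.

The matrix $\widehat X_{j+1}V^T$ consists of positive diagonal entries in positions 2 and 3 and a $2\times2$ block $N$ on the indices 1 and 4. This block is a nonnegative diagonal matrix plus $t$ times (5.2). It has positive determinant and trace, so its polar factor is a rotation through an angle $\theta$ with
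$$\tan\theta=\frac{N_{12}-N_{21}}{\operatorname{tr}N}.$$
We have $\chi\le1.01(1+\eta^2)(1+\eta^2\tau^2)$ and $1+\eta^2\tau\ge\tau(1+\eta^2)$. Therefore
$$N_{12}-N_{21}=\frac{t\eta\delta(1+\eta^2\tau)}\chi\ge\frac{\delta T}{1.01},\qquad \frac{t\eta(1+\tau)(1+\eta^2\tau)}\chi\le\operatorname{tr}N\le1+g_j(\tau).$$
In particular $\tan\theta\le\delta\le1/8$, so $\sin\theta\ge\tan\theta/1.01$. Since $AV^T=\operatorname{diag}(1,1,\tau_0,\tau_0)$,
$$\operatorname{err}(A)=\frac{(1+\tau_0)\sin\theta}{2\sqrt{1+\tau_0^2}}\ge\frac{uT}{16.4\,\tau\,(1+g_j(\tau))}.$$

If $g_j(\tau)\le1$, this is at least $uL/65.6$, which proves (a). If $r=1$, then $g_j(\tau)\le1+T$, and the bound is at least $(u/49.2)\min(T/\tau,1/\tau)$. Both $T/\tau\ge L/2$ and $1/\tau\ge\min(2\Lambda,\eta)$ are at least $\sqrt{L-1}$. This proves (b). ∎

**Corollary 5.2.** *Let $2<\kappa\le1/u$ and $\gamma\ge1$. Suppose an iteration (5.1) has $\ell_K\ge1/2$ and guarantees $\operatorname{err}(A)\le\gamma u$ in the standard model for all $4\times4$ matrices with $\|A\|_2=1$ and $\kappa_2(A)\le\kappa$. Then*
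$$K\ge\frac{\log(\kappa/2)}{\log(71r\gamma)}\ \text{ for bounded weights},\qquad K\ge\frac{\log(\kappa/2)}{2\log(51\gamma)}\ \text{ for }r=1.$$
*Conversely, for $\alpha\ge8$, the standard weights with $a_k=\min(\alpha,h(\ell_k))$ reach $\ell_K\ge1/2$ with*
$$K\le\frac{\log\kappa}{\log(\alpha/4)}+\log_3\log\alpha+O(1).$$
*They give $\operatorname{err}(A)\le14\mu K\alpha u$ whenever $\|A\|_2=1$ and $4\mu uK^2\alpha\le1$.*

*Proof.* Theorem 5.1 gives $L\le70\gamma$ in the first case and $L\le1+2500\gamma^2$ in the second. Both inequalities are trivial if $L<10$. Solving for $K$ gives the lower bounds.

For the converse, no step decreases $\ell_k$. By (2.5), a step with $a_k=\alpha$ multiplies $\ell_k$ by at least $\alpha/4$, so there are at most $\log\kappa/\log(\alpha/4)$ such steps. At every other step, (2.4) and (2.5) give $\ell_k\ge\alpha^{-3/2}$ and $8\ell_{k+1}\ge(8\ell_k)^{1/3}$. After $\log_3\log\alpha+O(1)$ of these steps, $\ell_k\ge1/16$. Three further steps give $\ell_k\ge1/2$ by (2.5). The error bound is Theorem 3.1. ∎

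*Remark 3.* The capped iteration also converges under rounding when $\mu u(\kappa+K)$ is sufficiently small. Consider the factor by which the computed singular values may lie outside $[\ell_k,1]$. By (2.3), (2.5), and (2.7), step $k$ multiplies this factor by at most $1+O(\mu u/\ell_k)$. Since $\sum_{k<K}1/\ell_k\le K+3\kappa/2$, the factor stays below 2. Another $O(\log\log(1/u))$ Halley steps then give orthogonality to within $O(\mu u)$.

### 5.2. The Zolotarev iterations

The iteration of order $2r+1$ in [6] starts with the scaled Zolotarev function for $[1/\kappa,1]$. Appendix A shows that this function has the form (5.1) and that, for fixed $r$ and $\kappa\to\infty$,
$$s\to1,\qquad t_i\to2,\qquad \eta_i\sim\tfrac12(4\kappa)^{2(r+1-i)/(2r+1)}. \tag{5.3}$$

**Theorem 5.3.** *Fix $r\ge1$ and $\mu'>0$. In floating point arithmetic, let the first step evaluate this function by $r$ unpivoted decompositions. Let at most $K-1$ steps (5.1) follow, each with error at most $\mu'u$ on matrices with singular values in $[1/2,2]$. There is a constant $C=C(r,\mu')$ such that, if*
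$$CK\le\kappa^{2r/(2r+1)}\le\frac1{Cu},$$
*then some floating point $4\times4$ matrix with singular values in $[1/\kappa,1]$ has*
$$\operatorname{err}(A)\ge C^{-1}u\,\kappa^{2r/(2r+1)}.$$

*Proof.* Define $A_\pm$ and $A_0$ as in section 4.2, with $\eta=\eta_1$. Below, $o(1)$ refers to $C\to\infty$. Since $\eta/\kappa=o(1)$, these matrices have singular values in $[1/\kappa,1]$.

Step 1 of the proof of Theorem 4.3 applies to the term $i=1$. For $i>1$, the projector estimate in Lemma 2.1 shows that the computed term is $t_i\phi(\eta_i\zeta Z(\tau,\pm\delta))+O(u\eta_i)$. By (5.2) and (5.3), it varies between the three runs by
$$O\big(\delta/\eta_i+\delta\eta_i/\eta+u\eta_i\big)=o(\delta).$$
Hence $Y_\pm-Y_0=\pm s\zeta\delta\,e_1e_4^T+o(\delta)$.

Moreover, $g_0(\tau)=t_1/2+o(1)=1+o(1)$, and the error of the first step is $O(u\eta)=o(1)$. Thus (4.5) holds for large $C$, and so does (4.4) with $\|F\|_F=o(\delta)$. The later steps move the polar factors by $O(Ku)=o(\delta)$, as in Step 3. Step 4 now gives an error of at least $0.18\delta$ for one of $A_\pm$, and (5.3) completes the proof. ∎

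## 6. Conclusion

Without pivoting, a large first weight $a_0$ enters the worst-case backward error of QDWH linearly. This gives the sharp order $u\kappa^{2/3}$, which is $u^{1/3}$ for weights set to $\kappa\approx1/u$. Raising the order of the iteration moves the exponent in the lower bound toward 1.

In the standard model, no choice of positive weights fixed in advance combines backward stability with $o(\log\kappa)$ steps. For bounded weights, capping $a_k$ nearly attains the best tradeoff between the two.

Our lower bounds for round-to-nearest arithmetic exploit the first step. Whether Theorem 5.1 holds in that arithmetic for weights that postpone their largest step remains open.

## Appendix A. Partial fractions of Zolotarev's function

Let $\ell=1/\kappa$ and $\ell'=\sqrt{1-\ell^2}$, and let $K'$ be the complete elliptic integral of the first kind with modulus $\ell'$. The scaled Zolotarev function [6] is
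$$g(x)=sx\prod_{i=1}^r\frac{x^2+z_{2i}}{x^2+z_{2i-1}},\qquad z_j=\ell^2\operatorname{sc}^2\Big(\frac{jK'}{2r+1};\ell'\Big),$$
where $s$ is chosen so that $g(1)=1$. The $z_j$ increase with $j$. Partial fractions therefore give the form (5.1), with
$$\eta_i=z_{2i-1}^{-1/2},\qquad t_i=s\,\eta_i\,(z_{2i}-z_{2i-1})\prod_{j\ne i}\frac{z_{2j}-z_{2i-1}}{z_{2j-1}-z_{2i-1}}>0.$$

As $\ell\to0$, we have $K'=\log(4/\ell)+o(1)$. The inverse function of $\operatorname{sc}(\cdot\,;\ell')$ is
$$y\mapsto\int_0^y\frac{dv}{\sqrt{(1+v^2)(1+\ell^2v^2)}},$$
which equals $\log(2y)+o(1)$ when $y\to\infty$ and $\ell y\to0$. With $q=(\ell/4)^{1/(2r+1)}$, it follows that
$$\sqrt{z_j}\sim2q^{2r+1-j},\qquad 1\le j\le2r.$$
This gives $s\to1$ and the stated behavior of $\eta_i$. In the product for $t_i$, the factors with $j<i$ tend to 1, and those with $j>i$ are asymptotic to $q^{-2}$. Hence
$$t_i\sim\tfrac12q^{-(2r+2-2i)}\cdot4q^{2(2r+1-2i)}\cdot q^{-2(r-i)}=2,$$
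which proves (5.3).
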